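Claude

*Autonomous unpublished manuscript*

UDC 519.85

# ON THE LOCAL CONVERGENCE OF MULTIPLIER METHODS WITH A FREE ORDER OF UPDATING IN DEGENERATE NONLINEAR PROGRAMMING PROBLEMS

$\boxed{\mathbf{1.}}$ We study the problem

$$\min_{x\in X} f(x),\qquad X=\{x\in E_n:\ g^i(x)=0,\ 1\le i\le m_0;\quad g^i(x)\le 0,\ m_0<i\le m\}. \tag{1}$$

Let $(x_*,p_*)$ be a Kuhn–Tucker point, and let $f$ and $g$ be twice continuously differentiable near $x_*$. The multiplier $p_*$ need not be unique. Put

$$a_i=g^i_x(x_*),\qquad L=f_{xx}(x_*)+\sum_{i=1}^m p_*^i g^i_{xx}(x_*),\qquad P=\{p\in E_m:\ p^i\ge0\ \text{ for } i>m_0\}.$$

Let $B=\{i:g^i(x_*)=0\}$, and let $N$ be the set of remaining indices. We split $B$ into $B_0=\{i\in B:\ i>m_0,\ p_*^i=0\}$ and $B_+=B\setminus B_0$. Strict complementarity means that $B_0=\emptyset$.

Fix $\tau>0$ and functions $\varphi^i(t,q)$ of two scalar variables, and let

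$$H(x,p)=f(x)+\frac1\tau\sum_{i=1}^m\varphi^i(\tau g^i(x),p^i). \tag{2}$$

We write $x(p)$ for the local minimizer of $H(\cdot,p)$ near $x_*$, and consider the process

$$x_s=x(p_s),\qquad p^i_{s+1}=p^i_s+\omega^i_s\left[\varphi^i_t(\tau g^i(x_s),p^i_s)-p^i_s\right],\qquad \omega_s\in[0,1]^m. \tag{3}$$

The sequence $\{\omega_s\}$ is called the *control*. It decides which multipliers are updated at each step, and by how much. The choice $\omega_s\equiv\mathbf 1=(1,\dots,1)$ is the simple iteration of Golikov and Evtušenko [1]. If $\omega_s$ runs cyclically through the coordinate vectors, we obtain the Seidel process, which is proposed in [1] without a convergence theorem.

Theorem 3 of [1] gives local convergence of the simple iteration for $\tau$ above an explicit number $\bar\tau$. Its hypotheses include second-order sufficiency, independence of the active gradients, nonsingularity of $L$ and, implicitly, strict complementarity. The later local analyses of smooth Lagrangians for nonconvex problems known to us retain independence and strict complementarity (see, e.g., [2]–[4]). For the quadratic augmented Lagrangian, these two assumptions were removed by Fernández and Solodov [5]; see also [6], [7]. In those results all multipliers are updated together. The asynchronous scheme of [8] also reduces to updates of the whole vector. For convex problems, coordinatewise methods with bounded intervals between updates were analyzed in [9].

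Here we treat (3) for twice continuously differentiable $\varphi^i$, under the strong second-order condition at the single point $(x_*,p_*)$. We find the penalty threshold for partial updates, which lies between $\bar\tau/2$ and $\bar\tau$. Without any constraint qualification or strict complementarity, we determine how rarely a multiplier may be updated. Under a condition weaker than constant rank, we show that the order of updating is entirely free. Theorems 2–4 show in what sense the threshold and these conditions are sharp.

$\boxed{\mathbf{2.}}$ The first two conditions below are imposed, for the chosen $\tau$, only near the point $(t,q)=(\tau g^i(x_*),p^i_*)$. For $i>m_0$, the relations in them are required only for $q\ge0$.

$\mathbf{C}_1$. Each $\varphi^i$ is twice continuously differentiable. For $i\in B$ we have $\varphi^i_t(0,q)=q$. For $i\in B_+$ we have $\kappa_i=\varphi^i_{tt}(0,p^i_*)>0$.

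$\mathbf{C}_2$. For $i\notin B_+$ we have $\varphi^i_t\ge0$, and $\varphi^i_t(t,0)=0$ when $t\le0$. For $i\in N$ we have $\varphi^i_{tq}<1$. For $i\in B_0$ we have $\varphi^i_{tt}(t,q)\ge cq^\nu$, with fixed $c>0$ and $\nu\ge1$.

$\mathbf{C}_3$. $x^\top Lx>0$ for all $x\ne0$ such that $a_i^\top x=0$, $i\in B_+$.

For equalities one may take $tq+t^2/2$. For inequalities, the functions

$$qe^t,\qquad qe^t+t_+^4,\qquad -q\ln(1-t)$$

are admissible with $\nu=1$; here $t_+=\max[0,t]$. The function $(t+q)_+^2/2$ is admissible for inequalities outside $B_0$.

Condition $\mathbf C_2$ gives $\varphi^i_{tt}(\tau g^i(x_*),0)=0$ for $i\notin B_+$, and we put $\kappa_i=0$ for these $i$. Define

$$S(\tau,\omega)=L+\tau\sum_{i\in B_+}\Big(1-\frac{\omega^i}{2}\Big)\kappa_i a_ia_i^\top,\qquad \tau(\omega)=\inf\{\tau>0:\ S(\tau,\omega)\succ0\}. \tag{4}$$

By $\mathbf C_3$ and Finsler's lemma, $\tau(\omega)$ is finite. Clearly

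$$\tau(0)\le\tau(\omega)\le\tau(\mathbf 1)=2\tau(0).$$

Since $H_x(x_*,p_*)=0$ and $H_{xx}(x_*,p_*)=S(\tau,0)$, for $\tau>\tau(0)$ the implicit function theorem defines $x(p)$ near $p_*$. This function is continuously differentiable, and $x(p)$ is the unique minimizer of $H(\cdot,p)$ in a fixed ball about $x_*$.

A control is *complete* if $\sum_s\omega^i_s=\infty$ for every $i$. We divide a complete control into *sweeps* $s_k\le s<s_{k+1}$, $k=1,2,\dots$. Here $s_1=0$, and each sweep is the shortest interval over which $\sum_s\omega^i_s\ge1$ for all $i$. The *length* of the $k$th sweep is

$$T_k=\sum_{s_k\le s<s_{k+1}}\|\omega_s\|_\infty .$$

Thus $T_k=1$ for the simple iteration and $T_k=m$ for the Seidel process.

We say that (3) *converges locally* if, for every $\varepsilon>0$ and all $p_0\in P$ in some neighborhood of $p_*$, the iterates are defined and

$$\sum_s|p_{s+1}-p_s|<\varepsilon,\qquad x_s\to x_*,\qquad p_s\to p_\infty,$$

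where $(x_*,p_\infty)$ is a Kuhn–Tucker point. The convergence is *uniform* over a family of controls if this neighborhood can be chosen the same for all of them.

One part of the theorem uses a further condition.

$\mathbf{C}_4$. Let $K\subset B$, possibly empty, be such that the $a_i$, $i\in K$, are independent and $|K|<\operatorname{rank}(a_1,\dots,a_m)$. If $j\in B$ and $a_j$ lies in their span, then near $x_*$ the equations $g^i(x)=0$, $i\in K$, imply $g^j(x)=0$.

This holds if the active gradients are independent or the constraints are affine. More generally, it follows from Janin's constant rank condition [10], which makes $g^j$ locally constant on the manifold in question.

**Theorem 1.** *Let $\mathbf C_1$–$\mathbf C_3$ hold, let $\Omega\subset[0,1]^m$ be closed, and let $\tau>\tau(\omega)$ for all $\omega\in\Omega$. For a complete control with values in $\Omega$, the process* (3) *converges locally in each of the following cases:*

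(a) *$B_0\neq\emptyset$ and $\sum_k T_k\,k^{-2/\nu}<\infty$;*

(b) *$B_0=\emptyset$ and $T_k^{1/k}\to1$;*

(c) *$\mathbf C_4$ holds, with no restriction on $T_k$.*

*In case* (c) *the convergence is uniform over all complete controls with values in $\Omega$.*

*There are constants $C$ and $\theta\in(0,1)$, independent of the control, such that in each of these cases, for $p_0\in P$ close enough to $p_*$ and $s$ in the $k$th sweep,*

$$|x_s-x_*|\le C\rho_k,\qquad |p_s-p_\infty|\le C\Big(\rho_k+\sum_{j\ge k}T_j\rho_j^2\Big). \tag{5}$$

*Here $\rho_k=k^{-1/\nu}$ if $B_0\ne\emptyset$, and $\rho_k=\theta^k$ if $B_0=\emptyset$. In case* (c) *the sum in* (5) *can be omitted.*

Let us compare this with Theorem 3 of [1]. The conditions $\mathbf A_1$–$\mathbf A_4$ of that paper, applied to the scaled function, give $\mathbf C_1$–$\mathbf C_4$. They also give $B_0=\emptyset$, because $\mathbf A_2$ forces $\varphi_{tt}(0,0)=0$ while $\mathbf A_3$ requires positivity.

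If $L$ is nonsingular, then $\det S(\tau,0)=\det L\cdot\prod(1+\tau\mu)$, where $\mu$ runs over the eigenvalues of the matrix $(\kappa_ia_i^\top L^{-1}a_j)_{i,j\in B_+}$. Hence $\tau(0)=0$ if no $\mu$ is negative. Otherwise $\tau(0)=-1/\alpha$, where $\alpha$ is the largest negative $\mu$. So $\tau(\mathbf 1)$ is exactly the number $\bar\tau$ of [1], and the convergence result of [1] is the case $\Omega=\{\mathbf 1\}$ of (c).

Partial updates can lower the threshold by almost one half. For example, take $f=-(x^1+\dots+x^m)^2/(2m)$, the constraints $x^i=0$, and $\kappa_i=1$. Then

$$\tau(\omega)=\frac1m\sum_{i=1}^m\frac{2}{2-\omega^i}.$$

The threshold of the simple iteration is $2$, whereas updates of one multiplier at a time converge locally, in any complete order, for $\tau>1+1/m$.

$\boxed{\mathbf{3.}}$ In §§ 3 and 5 we assume $\mathbf C_1$–$\mathbf C_3$ and $\tau>\tau(\omega)$ on $\Omega$. After an affine change of the variable $x$, we may suppose that $x_*=0$ and $H_{xx}(x_*,p_*)=I$. If $B_0=\emptyset$, we put $\nu=0$.

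Let $G$ be the intersection of $P$ with a small closed ball about $p_*$. A *path* is a finite sequence $p_0,\dots,p_b\in G$ generated by (3) with arbitrary $\omega_s\in\Omega$. The letters $c$ and $C$ denote positive constants independent of the path. The symbol $o(1)$ denotes quantities that tend to zero with the radius of $G$, uniformly over paths.

Let $A$ be the matrix with rows $a_i^\top$, $i\in B$. For $J\subset B$, the symbols $A_J$ and $z^J$ denote the corresponding rows and components. Put

$$u_s=p^B_{s+1}-p^B_s,\qquad v_s=\sum_{i\in N}(p^i_s-p^i_{s+1}).$$

By $\mathbf C_1$ we have $u_s=\Gamma_sg^B(x_s)$, where $\Gamma_s$ is diagonal with entries

$$\gamma^i_s=\omega^i_s\tau\int_0^1\varphi^i_{tt}(\lambda\tau g^i(x_s),p^i_s)\,d\lambda=\omega^i_s(\tau\kappa_i+o(1)).$$

Together with $\mathbf C_2$, this gives

$$\gamma^i_s\ge c\,\omega^i_s\ \ (i\in B_+),\qquad \gamma^i_s\ge c\,\omega^i_s(p^i_s)^\nu\ \ (i\in B_0),\qquad 0\le p^i_{s+1}\le(1-c\,\omega^i_s)p^i_s\ \ (i\in N). \tag{6}$$

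Since $\Omega$ is compact, there is $\sigma\in(0,1]$ such that $S(\tau,\omega)=I-\frac\tau2\sum\omega^i\kappa_ia_ia_i^\top\succeq\sigma I$ on $\Omega$. Therefore, for small $G$,

$$A^\top\Gamma_sA\preceq(2-\sigma)I. \tag{7}$$

From $H_x(x(p),p)=0$ we obtain, for $p\in G$,

$$x(p)+o(1)|x(p)|=-H_x(0,p)=-\sum_{i\in B}(p^i-p^i_*)a_i-\sum_{i\in N}\varphi^i_t(\tau g^i(0),p^i)a_i. \tag{8}$$

The last sum is $O(\sum_{i\in N}p^i)$. Also $\varphi^i_{tq}(0,p_*^i)=1$ for $i\in B$, so $x_{p^i}(p_*)=-a_i$ for these $i$. Hence

$$x_{s+1}-x_s=-A^\top u_s+o(1)|u_s|+O(v_s). \tag{9}$$

It is classical to view a multiplier step as an ascent step for the local dual function (see [2]). We use the following version of that function:

$$V(p)=H(0,p)-H(x(p),p)+\sum_{i\in N}p^i=\Big(\frac12+o(1)\Big)|x(p)|^2+\sum_{i\in N}p^i. \tag{10}$$

**Lemma 1.** *If $G$ is small, then along every path*

$$V(p_s)-V(p_{s+1})\ge\frac\sigma4(D_s+v_s),\qquad\text{where } D_s=\sum_{i\in B}u^i_sg^i(x_s)=\sum_{i\in B}\gamma^i_s\,[g^i(x_s)]^2 .$$

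*Proof.* For $i\in B$,

$$V_{p^i}=\tau^{-1}\left[\varphi^i_q(0,p^i)-\varphi^i_q(\tau g^i(x(p)),p^i)\right]=-(1+o(1))\,g^i(x(p)).$$

For $i\in N$ the same differentiation gives $V_{p^i}=1+o(1)$. These derivatives are continuously differentiable, and $V_{p^ip^j}(p_*)=a_i^\top a_j$ for $i,j\in B$. All terms of $D_s$ and of $v_s$ are nonnegative, so Taylor's formula gives

$$V(p_{s+1})-V(p_s)=-(1+o(1))(D_s+v_s)+\tfrac12|A^\top u_s|^2+o(1)|u_s|^2+O\big(v_s(|u_s|+v_s)\big).$$

By (7), $\|\Gamma_s^{1/2}A\|^2\le2-\sigma$, whence $|A^\top u_s|^2\le(2-\sigma)D_s$. Moreover $|u_s|^2\le CD_s$ and $|u_s|+v_s=o(1)$. The assertion follows. ∎

The next estimate is an inequality of Łojasiewicz type for a whole sweep. Its constant does not depend on the length of the sweep.

**Lemma 2.** *If $G$ is small, there is $c>0$ such that every path with $\sum_{s<b}\omega^i_s\ge1$ for all $i$ satisfies*

$$V(p_b)\le V(p_0)-c\,V(p_0)^{1+\nu/2}.$$

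*Proof.* Suppose not. In view of Lemma 1, there is a sequence of such paths, lying in balls that shrink to $p_*$, for which

$$r=\sqrt{2V(p_0)}>0,\qquad V(p_0)-V(p_b)=o(r^{2+\nu}).$$

All limits below are taken along this sequence and are uniform in $s$. Lemma 1 gives

$$\sum_{s<b}(D_s+v_s)=o(r^{2+\nu}). \tag{11}$$

By (6), $p^i_b\le e^{-c}p^i_0$ for $i\in N$. Hence (11) implies $p^i_s=o(r^2)$ for $i\in N$. Since $V(p_s)=r^2/2+o(r^2)$, formula (10) yields $|x_s|=r+o(r)$.

Passing to a subsequence, assume that $x_0/r\to h$, where $|h|=1$. Let $K=\{i\in B:\ a_i^\top h\ne0\}$. Multiplying (8) by $h^\top$, we get

$$h^\top x_s=-\sum_{i\in K}(p^i_s-p^i_*)\,a_i^\top h+o(r). \tag{12}$$

At $s=0$ the left side is $r+o(r)$. So, along a further subsequence, there is a fixed $j\in K$ with $|p^j_0-p^j_*|\ge cr$.

Choose $\varepsilon>0$ such that the functions $a_i^\top x$, $i\in K$, do not vanish on the ball $|x-h|\le\varepsilon$. Let $b'$ be the first $s\le b$ with $|x_s/r-h|>\varepsilon$, and put $b'=b$ if there is none. For $s<b'$ and $i\in K$ we have $|g^i(x_s)|\ge cr$. Consequently

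$$\sum_{s<b'}|u^i_s|\le\frac Cr\sum_{s<b'}D_s=o(r),\qquad i\in K. \tag{13}$$

By (12) and (13), $h^\top x_{b'}=r+o(r)$. As $|x_{b'}|=r+o(r)$, it follows that $x_{b'}/r\to h$. Hence $b'=b$ for all late members of the sequence.

If $j\in B_0$, then $p^j_0\ge cr$, and (13) shows that $p^j_s\ge cr/2$ along the whole path. Thus, whether $j\in B_0$ or $j\in B_+$, (6) gives $\gamma^j_s\ge c\,\omega^j_sr^\nu$. Then

$$\sum_{s<b}D_s\ge c\,r^{2+\nu}\sum_{s<b}\omega^j_s\ge c\,r^{2+\nu},$$

contrary to (11). ∎

$\boxed{\mathbf{4.}}$ The decrease of $V$ does not by itself keep $p_s$ near $p_*$, since $V$ vanishes at all nearby multipliers. We need a bound on the length of a path.

Güntürk and Thao [11] proved that products of relaxed projections onto finitely many subspaces of $E_n$, taken in any order, have finite length when the relaxation parameters stay away from $0$ and $2$. An extension to polyhedral cones is given in [12], and the use of induction on the number of subspaces goes back to Meshulam [13]. The next lemma follows this line. It has to allow vanishing step sizes, simultaneous updates and perturbations, so we prove it in full.

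**Lemma 3.** *There are $\delta>0$ and $C_1$, depending only on $A$ and $\sigma$, with the following property. Suppose that*

$$z_{s+1}=z_s-AA^\top u_s+e_s,\qquad u_s=\Gamma_sz_s,\qquad 0\le s<b,$$

*where the $\Gamma_s$ are nonnegative diagonal matrices satisfying* (7). *Suppose also that*

$$\operatorname{dist}(z_s^J,\operatorname{range}A_J)\le\delta|z^J_s|\qquad\text{for all } J\subset B,\ 0\le s\le b. \tag{14}$$

*Then $\sum_{s<b}|u_s|\le C_1\big(|z_0|+\sum_{s<b}|e_s|\big)$.*

*Proof.* Let $\delta\le1/2$. The constants in this proof depend only on $A$ and $\sigma$. Put

$$\ell_s=\sum_{i\in B}|u^i_s|+|e_s|,\qquad D^J_s=\sum_{i\in J}u^i_sz^i_s,\qquad \beta^J_s=\sum_{i\in B\setminus J}|u^i_s|+|e_s|+\delta\ell_s .$$

For an interval $\Delta$ of steps, $\ell(\Delta)$, $D^J(\Delta)$ and $\beta^J(\Delta)$ denote the sums of these quantities over $\Delta$. Fix $C_0\ge1$ such that $|z_{s+1}-z_s|\le C_0\ell_s$.

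For nonempty $J$ let $w_s=A_J^+z^J_s$, where $A_J^+$ is the pseudoinverse, and let $W_s=|w_s|$. By (14),

$$|A_Jw_s-z^J_s|\le\delta|z^J_s|,\qquad c|z^J_s|\le W_s\le C|z^J_s|.$$

The vector $w_{s+1}$ differs from $w_s-A_J^\top u^J_s$ by at most $C\beta_s^J$. By (7), $|A_J^\top u^J_s|^2\le(2-\sigma)D^J_s$, and so

$$|w_s-A_J^\top u^J_s|^2\le W_s^2-\sigma D^J_s+C\delta\ell_sW_s .$$

Using $\sqrt{W^2+y}\le W+y/(2W)$, we obtain

$$W_{s+1}\le W_s-\frac\sigma2\,\frac{D^J_s}{W_s}+C\beta^J_s. \tag{15}$$

If $W_s=0$, then $u_s^J=0$, and (15) holds with the quotient taken as zero.

It follows that for every interval $\Delta$

$$\sum_{s\in\Delta}\frac{D^J_s}{W_s}\le C\left(\sqrt{D^J(\Delta)}+\beta^J(\Delta)\right). \tag{16}$$

Indeed, the steps preceding the first one with $W_s\le\sqrt{D^J(\Delta)}$ contribute at most $\sqrt{D^J(\Delta)}$. Over the remaining steps we sum (15).

We now show by induction on $|J|$ that, for every interval $\Delta$,

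$$\ell(\Delta)\le C\left(\sqrt{D^J(\Delta)}+\beta^J(\Delta)\right). \tag{17}$$

For $J=\emptyset$ this is evident. For $J\neq\emptyset$, cut $\Delta$ into consecutive pieces as follows. If a piece starts at $s'$, let $M=\max_{i\in J}|z^i_{s'}|$, and let the maximum be attained at $j$.

If $M=0$, the piece consists of one step, and $\ell_{s'}\le\beta^J_{s'}$.

If $M>0$, the piece $\Delta'$ ends with the first step at which its accumulated length $\ell$ reaches $M/(2C_0)$, or at the end of $\Delta$ if this does not happen. For $s\in\Delta'$ we have $|z_s-z_{s'}|<M/2$. Hence $|z^j_s|\ge M/2$ and $0<W_s\le CM$. Therefore

$$\sum_{s\in\Delta'}|u^j_s|\le\frac{2D^J(\Delta')}{M}\le C\sum_{s\in\Delta'}\frac{D^J_s}{W_s}.$$

The induction hypothesis for $J\setminus\{j\}$ now gives

$$\ell(\Delta')\le C\left(\sqrt{D^J(\Delta')}+\frac{D^J(\Delta')}{M}+\beta^J(\Delta')\right). \tag{18}$$

Unless $\Delta'$ is the last piece, $\ell(\Delta')\ge M/(2C_0)$. In that case

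$$C\sqrt{D^J(\Delta')}\le\frac{M}{4C_0}+\frac{C^2C_0D^J(\Delta')}{M}\le\frac{\ell(\Delta')}2+\frac{C^2C_0D^J(\Delta')}{M},$$

so the square root can be dropped from (18) at the cost of a larger constant. Summing over the pieces and applying (16), we obtain (17).

Finally, take $J=B$ and $\Delta=\{0,\dots,b-1\}$. By (15), both $\max_sW_s$ and $\sum_sD^B_s/W_s$ are at most $C(|z_0|+\beta^B(\Delta))$. Hence $\sqrt{D^B(\Delta)}$ obeys a bound of the same form, and (17) becomes

$$\ell(\Delta)\le C\Big(|z_0|+\sum_s|e_s|+\delta\,\ell(\Delta)\Big).$$

It remains to choose $\delta$ so that $C\delta\le1/2$. ∎

$\boxed{\mathbf{5.}}$ We return to the process (3).

**Lemma 4.** *If $G$ is small, then along every path*

$$\sum_{s<b}|p_{s+1}-p_s|\le C\Big(\sqrt{V(p_0)}+\sum_{s<b}\|\omega_s\|_\infty V(p_s)\Big). \tag{19}$$

*Under $\mathbf C_4$ the sum on the right can be omitted.*

*Proof.* By (6) and (10), $\sum_sv_s\le V(p_0)\le\sqrt{V(p_0)}$ and $|x_s|^2\le CV(p_s)$. So it is enough to estimate $\sum|u_s|$.

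Put $z_s=Ax_s$ and $\tilde u_s=\Gamma_sz_s$. Then (14) holds trivially, and $|u_s-\tilde u_s|\le C\|\omega_s\|_\infty|x_s|^2$. By (9),

$$z_{s+1}=z_s-AA^\top\tilde u_s+e_s,\qquad |e_s|\le o(1)|u_s|+Cv_s+C\|\omega_s\|_\infty|x_s|^2 .$$

We apply Lemma 3 to $\tilde u_s$ and move the term $o(1)\sum|u_s|$ to the left side. This gives (19).

Under $\mathbf C_4$ we take instead $z_s=g^B(x_s)$. Now $u_s=\Gamma_sz_s$ exactly, and (9) gives the recursion of Lemma 3 with $|e_s|\le o(1)|u_s|+Cv_s$. The result follows in the same way once (14) is verified.

Let $J\subset B$ and $x=x(p)$, $p\in G$. Choose $K\subset J$ so that the $a_i$, $i\in K$, form a basis of the span of the $a_i$, $i\in J$. There are two cases.

Suppose that $|K|<\operatorname{rank}(a_1,\dots,a_m)$. The implicit function theorem gives a point $x'$ with $g^K(x')=0$ and $|x-x'|\le C|g^K(x)|$. By $\mathbf C_4$, $g^J(x')=0$. Hence

$$g^J(x)=A_J(x-x')+o(1)|g^J(x)|.$$

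Suppose that $|K|$ equals the rank. Then the right side of (8) lies in the span of the $a_i$, $i\in J$, so $|x|\le C|A_Jx|$. As $g^J(x)=A_Jx+O(|x|^2)$, we get $g^J(x)=A_Jx+o(1)|g^J(x)|$.

In both cases (14) holds for small $G$. ∎

*Proof of Theorem* 1. Fix $G$ for which Lemmas 1, 2 and 4 hold. As long as the iterates remain in $G$, the numbers $V_k=V(p_{s_k})$ satisfy $V_{k+1}\le V_k-cV_k^{1+\nu/2}$. If $\nu=0$, they decrease geometrically. If $\nu>0$ and $V_{k+1}>0$, then $V_{k+1}^{-\nu/2}\ge V_k^{-\nu/2}+c\nu/2$. Together with Lemma 1, this gives, for $s$ in the $k$th sweep,

$$V(p_s)\le\min\{V(p_0),\,C\rho_k^2\}. \tag{20}$$

By Lemma 4, every initial part of the trajectory that lies in $G$ has length at most

$$\Lambda(p_0)=C\Big(\sqrt{V(p_0)}+\sum_kT_k\min\{V(p_0),\,C\rho_k^2\}\Big).$$

In cases (a) and (b) the series $\sum T_k\rho_k^2$ converges. Hence $\Lambda(p_0)\to0$ as $p_0\to p_*$, by dominated convergence. In case (c) the sum is absent, and $\Lambda(p_0)\to0$ independently of the control.

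Near $p_*$, a step of (3) preserves $P$ and has length $O(|p_s-p_*|)$. Take $\varepsilon$ so small that a step from any $p\in P$ with $|p-p_*|<\varepsilon$ starts and ends in $G$. If $|p_0-p_*|+\Lambda(p_0)<\varepsilon$, induction on $s$ shows that all iterates stay within $\varepsilon$ of $p_*$. Thus the whole trajectory has length less than $\varepsilon$ and has a limit $p_\infty\in G$.

By (20), $V(p_\infty)=0$. So $x(p_\infty)=x_*$ and $p^i_\infty=0$ for $i\in N$. The equation $H_x(x_*,p_\infty)=0$ then says that $(x_*,p_\infty)$ is a Kuhn–Tucker point.

The first estimate in (5) follows from (10) and (20). The second follows from (20) and Lemma 4, applied to the paths that start at $p_s$. ∎

$\boxed{\mathbf{6.}}$ We turn to the sharpness of the hypotheses, beginning with the threshold. For $\tau<\tau(0)$, the point $x_*$ is not even a local minimizer of $H(\cdot,p_*)$.

**Theorem 2.** *Let $\mathbf C_1$–$\mathbf C_3$ hold, and let $\tau(0)<\tau<\tau(\omega)$ for some $\omega\in[0,1]^m$. Then, for $\omega_s\equiv\omega$, the iterates leave a fixed neighborhood of $p_*$ from certain points $p_0\in P$ arbitrarily close to $p_*$.*

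*Proof.* We keep the normalization $H_{xx}(x_*,p_*)=I$. If $S(\tau,\omega)$ were positive semidefinite, then $\mathbf C_3$ would make $S(\tau',\omega)$ positive definite for every $\tau'>\tau$, contrary to $\tau<\tau(\omega)$. So, with $\Gamma=\operatorname{diag}(\tau\omega^i\kappa_i)_{i\in B}$, there are $h\ne0$ and $\lambda>2$ such that $A^\top\Gamma Ah=\lambda h$.

The vector $w=\Gamma Ah$, completed by zeros, is nonzero and is supported on $B_+$. Hence $p_*+\varepsilon w\in P$ for small $\varepsilon$. Let $F$ be the continuously differentiable map $p_s\mapsto p_{s+1}$. Differentiation of (3) gives $F_p(p_*)w=(1-\lambda)w$, where $1-\lambda<-1$.

The rest is the usual instability argument. Write $E_m=U\oplus U'$, where $U$ and $U'$ are the invariant subspaces of $F_p(p_*)$ for the eigenvalues of modulus $>1$ and $\le1$, respectively. In suitable norms, $F_p(p_*)$ expands $U$ by at least $\lambda_1$ and $U'$ by at most $\lambda_2$, with $1<\lambda_2<\lambda_1$. Near $p_*$, the map $F$ therefore preserves the cone

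$$p-p_*=y+y',\qquad y\in U,\quad y'\in U',\quad \|y'\|\le\|y\|,$$

and on this cone multiplies $\|y\|$ by at least $\lambda_2$. The points $p_*+\varepsilon w$ belong to the cone. ∎

The exit takes finitely many steps, after which the control can be continued in any way. Thus the threshold in Theorem 1(c) cannot be lowered. Nor can $\tau(\mathbf 1)$ be lowered for the simple iteration, whether or not the problem is degenerate.

Next we show that, for sweep lengths given by integers, the conditions in (a) and (b) are necessary for convergence on the whole class of problems.

**Theorem 3.** *Let $T_k$ be any positive integers. There is a control with values in $\{0,1\}^2$ and sweep lengths $T_k$ for which the following assertions hold.*

(a) *Let $\varphi^1$ satisfy $\mathbf C_1$ and $\mathbf C_2$ for an index in $B_0$, and let also $\varphi^1_{tt}(t,q)\le Cq^\nu$ for small $t\le0$, $q\ge0$. If $\sum T_kk^{-2/\nu}=\infty$, then there is a problem with $B_0=\{1\}$, satisfying $\mathbf C_1$–$\mathbf C_3$ with $\tau(\omega)\equiv0$, on which local convergence fails for every $\tau>0$.*

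(b) *If $\limsup T_k^{1/k}>1$, then there is a problem with equality constraints only, satisfying $\mathbf C_1$–$\mathbf C_3$ with $\tau(\omega)\equiv0$, on which local convergence fails for all small $\tau>0$.*

*Proof.* Let the $k$th sweep consist of $T_k-1$ steps with $\omega=(0,1)$, followed by one step with $\omega=(1,1)$. For $x=(\xi,\eta)$ take

$$f=\tfrac12(\xi^2+\eta^2),\qquad g^1=\xi,\qquad g^2=\xi^2-\eta^2,\qquad \varphi^2=tq+t^2/2,\qquad x_*=0,\quad p_*=0.$$

The second constraint is an equality. The first is an inequality in (a); in (b) it is an equality with $\varphi^1=\varphi^2$. We keep this numbering in both cases. Here $L=I$, so $\tau(\omega)\equiv0$.

Since $H$ is even in $\eta$, we have $x_s=(\xi_s,0)$. Every step therefore adds $\tau\xi_s^2$ to the second multiplier. Let $p^1_0>0$, and suppose that the iterates stay in a sufficiently small fixed ball about $0$.

In case (a), (8) gives $\xi_s=-(1+o(1))p^1_s$. An update lowers $p^1$ by at most $C(p^1)^{1+\nu}$. So $p^1$ remains positive, and $(p^1)^{-\nu}$ grows by at most a constant in each sweep. Hence $|\xi_s|\ge c_0k^{-1/\nu}$ in the $k$th sweep, where $c_0>0$ depends on $p_0$. The second multiplier gains at least $\tau c_0^2\sum T_kk^{-2/\nu}=\infty$, a contradiction.

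In case (b), let $\tau<1$ be so small that $(1-\tau)^2\limsup T_k^{1/k}>1$. Now $\xi_s=-p^1_s/(1+\tau+o(1))$, so $p^1_s/2\le-\xi_s\le p^1_s$. In the $k$th sweep we therefore have $p^1_s\ge(1-\tau)^{k-1}p^1_0$. During this sweep the second multiplier gains at least $\frac\tau4T_k(1-\tau)^{2k-2}(p^1_0)^2$. These amounts are unbounded, again a contradiction. ∎

The drift in this example is directed towards the multipliers $(0,q)$ with $q>1/2$, at which $\mathbf C_3$ fails.

With $T_k=1$ and $\nu<2$, the same example shows that the order $k^{-1/\nu}$ of the primal estimate in (5) is attained. The function $e^{tq}+t_+^4$ satisfies $\mathbf A_2$ of [1] and the hypotheses of (a) with $\nu=2$. For it, even the simple iteration fails to converge locally. So some restriction on $\varphi$ beyond $\mathbf A_2$ is unavoidable when strict complementarity and independence are both dropped.

Finally, for analytic equality constraints, $\mathbf C_4$ is precisely the condition under which the order is free for all objective functions.

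**Theorem 4.** *Let $m_0=m$, let $g$ be analytic near $x_*$ with $g(x_*)=0$, and let the $\varphi^i$ satisfy $\mathbf C_1$ at $p_*=0$. Fix $\tau>0$. If $\mathbf C_4$ fails, then there is a strongly convex quadratic $f$, minimized at $x_*$, for which* (3) *does not converge uniformly over the complete controls with values in $\{0,1\}^m$.*

*Proof.* Translate $x_*$ to $0$. Let $K$ and $j$ violate $\mathbf C_4$, and put $Z=\{x:\ a_i^\top x=0,\ i\in K\}$. Let $\Pi$ be the orthogonal projection onto $Z$. Near $0$, the manifold $g^K(x)=0$ is parametrized analytically by $y=\Pi x$, and $x=y+O(|y|^2)$. Since $g^j$ does not vanish identically on this manifold, on it

$$g^j(x)=R(y)+O(|y|^{d+1}),$$

where $R$ is a nonzero homogeneous polynomial of degree $d$ on $Z$.

As $|K|$ is less than the rank, some $a_l$ is not orthogonal to $Z$. Choose $h\in Z$ with $R(h)\ne0$ and $a_l^\top h>0$. The matrix

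$$Q=I-\frac{hh^\top}{|h|^2}+\frac{a_la_l^\top}{a_l^\top h}$$

is positive definite, and $Qh=a_l$. Take $\lambda$ so large that $L=\lambda Q-\tau\sum\kappa_ia_ia_i^\top$ is positive definite, and put $f=\frac12x^\top Lx$. Then $(0,0)$ is a Kuhn–Tucker point, $\tau(\omega)\equiv0$, and $H_{xx}(0,0)=\lambda Q$.

Start from $p_0^l=-\varepsilon$, $\varepsilon>0$, with all other components zero. At every step, update exactly the multipliers with indices in $J=K\cup\{j\}$. Note that $l\notin J$.

Suppose that the iterates stay in a small ball $G$. By Lemma 1 and (6), $\sum_s|g^J(x_s)|^2<\infty$. So a limit point $\bar p$ of the iterates satisfies $g^J(\bar x)=0$, where $\bar x=x(\bar p)$. The vectors $a_i$, $i\in J$, are orthogonal to $Z$. Therefore

$$\Pi H_x(0,\bar p)=-\varepsilon\Pi a_l=-\varepsilon\Pi Qh .$$

Projecting the equation $H_x(\bar x,\bar p)=0$ onto $Z$, we obtain for $y=\Pi\bar x$

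$$\lambda\Pi Qy+o(1)|y|=\varepsilon\Pi Qh .$$

The operator $\Pi Q$ is invertible on $Z$, so $y=(\varepsilon/\lambda)(h+o(1))$. But then

$$g^j(\bar x)=(\varepsilon/\lambda)^d\,(R(h)+o(1))\ne0$$

once $G$ is small enough, independently of $\varepsilon$. This is a contradiction.

Thus, for every small $\varepsilon$, the iterates leave $G$ after finitely many steps. Continuing the control with $\omega_s=\mathbf 1$ makes it complete. ∎

$\boxed{\mathbf{7.}}$ We record two consequences of Theorem 1, under $\mathbf C_1$–$\mathbf C_3$ with $\nu=1$ and with $\tau$ above the relevant threshold. Neither requires a constraint qualification.

The simple iteration, the Seidel process, and every process that fully updates each multiplier at bounded intervals converge locally. The errors in both $x_s$ and $p_s$ are $O(1/s)$, and they decrease geometrically if $B_0=\emptyset$.

If the updated indices are drawn independently from a fixed distribution that gives positive probability to each index, then the $T_k$ are identically distributed with finite mean. So (a) or (b) holds for almost every realization of the control. The neighborhood of convergence may depend on the realization.

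Some cases are not covered. We make no assertion for $\tau=\tau(\omega)$ or for inexact minimization of $H$. Theorem 2 does not exclude convergence below the threshold for one particular nonconstant order. The function $(t+q)_+^2/2$ is not twice differentiable at $(0,0)$, so it is not admissible for $i\in B_0$. The results of [5] and [6] for simultaneous updates with the quadratic Lagrangian use weaker second-order assumptions and are not contained in ours. For twice differentiable $\varphi^i$, however, the semidefinite form of $\mathbf C_3$ is already necessary for $x_*$ to minimize $H(\cdot,p_*)$.
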